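# One-hidden-layer neural network operators: The exact cost of positivity and of stable interpolation for spline activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual multivariate neural network operators are built from products of sigmoidal functions, so they are not networks with one hidden layer. We determine, up to constant factors, how many neurons are needed when the operator must be such a network. The domain is $[0,1]^d$, $d\ge2$, and the activation is the B-spline sigmoidal function of order $s\ge1$, or ReLU$^s$. For a uniform error of order $\omega(f,1/N)$, the least width of a positive linear operator has order $N^{d+2/(s+1)}$. For linear operators which interpolate on the uniform grid of step $1/N$ with Lebesgue constant at most $1+\delta$, where $1/N\le\delta\le1$, the order is $N^d(N/\delta)^{1/(s+1)}$. The lower bounds place no restriction on the size or position of the weights. Positivity and exact interpolation are obtained by separate operators.

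*Keywords:* Sigmoidal functions; Neural network operators; Positive linear operators; Multivariate interpolation; Order of approximation; Radon transform

## 1. Introduction

A neural network (NN) with one hidden layer of $n$ neurons computes a function

$$\sum_{j=1}^n c_j\,\sigma(w_j\cdot x+\theta_j),\qquad x\in\mathbb R^d. \tag{I}$$

The classical activations $\sigma$ are sigmoidal, that is, they tend to $0$ at $-\infty$ and to $1$ at $+\infty$. For the approximation properties of (I), see Cybenko (1989) and Pinkus (1999).

NN operators replace training by a formula: the hidden layer is fixed, and the coefficients are computed linearly from samples of the target. The theory goes back to Cardaliaguet and Euvrard (1992) and Anastassiou (1997). In several variables (see, e.g., Costarelli and Spigler, 2013) the operators have the shape

$$\frac{\sum_k f(x_k)\,\Psi(w(x-x_k))}{\sum_k\Psi(w(x-x_k))},\qquad \Psi(x)=\phi(x_1)\cdots\phi(x_d), \tag{II}$$

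where $\phi$ is a difference of two translates of a sigmoidal function. Costarelli (2015) generated $\phi$ from the central B-spline of order $s$. He obtained positive linear operators which interpolate on a grid and whose error is controlled by the modulus of continuity. For the univariate case see Costarelli (2014) and Qian and Yu (2022).

For $d\ge2$, however, (II) contains products and a quotient, and is not of the form (I). This leaves open the question which motivates the theory. Can the networks (I) themselves carry positive, or stably interpolating, approximation processes, and with how many neurons?

Known results suggest the answer $N^d$ for an error $1/N$ on Lipschitz functions. For ReLU$^s$ networks this is achieved in the uniform norm when all parameters depend nonlinearly on the target (Yang and Zhou, 2024; Mao et al., 2024). It is achieved with a fixed hidden layer in $L^2$ (Petrushev, 1998; Liu et al., 2025; see Bi and Deng, 2026, for other activations), and by linear methods for infinitely smooth non-polynomial activations (Mhaskar, 1996). Lower bounds in terms of the geometry of a fixed layer are studied in Liu et al. (2026).

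The closest obstruction is due to Chui et al. (1994, 1996). They showed that one hidden layer of threshold units cannot provide localized approximation. They also showed that $O(N^d\log N)$ neurons do not suffice for mean approximation with spline-like localization, whatever the activations, while suitable networks with $O(N^{d+\epsilon})$ neurons do.

In this paper we prove that for the B-spline sigmoidal functions the loss is a power of $N$, and we find that power. Positive operators require $N^{d+2/(s+1)}$ neurons, and linear operators require $N^{d+1/(s+1)}$. Both orders are attained, the second by an interpolation operator. As its Lebesgue constant is lowered from $2$ to $1+1/N$, the optimal width passes from the second order to the first. There are no logarithmic gaps.

We use several known tools:

- the linogram directions of tomography (Edholm and Herman, 1987);
- exponential Euler splines (Schoenberg, 1973);
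- the Radon description of shallow networks (see, e.g., Ongie et al., 2020);
- filtered backprojection (Natterer, 1986).

Two steps are, to our knowledge, new. The first is a network which dominates the discretization error of the construction, and also its own discretization error. The second is an inequality showing that a network which oscillates in one part of a thin slab cannot be very small in another part.

The results and their proofs are in Section 2, which ends with irregular nodes. Section 3 contains examples, and Section 4 discusses the results and their limits.

## 2. The main results

Let $d\ge2$ and $s\ge1$ be integers, and let $M_s$ be the central B-spline of order $s$. Following Costarelli (2015), put

$$\sigma_s(t):=\int_{-\infty}^tM_s(v)\,dv,\qquad \phi_s(t):=\sigma_s(t+1/2)-\sigma_s(t-1/2)=M_{s+1}(t).$$

Then $\phi_s$ is a combination of two translates of $\sigma_s$, and $\sigma_s$ is a combination of $s+1$ translates of $t_+^s$. We prove the upper bounds for $\phi_s$ and the lower bounds for $t_+^s$. Hence **in all statements $\sigma$ may be any of $\sigma_s$, $\phi_s$, $t_+^s$**.

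We write $\mathcal R:=[0,1]^d$ and $X_N:=\{0,1/N,\dots,1\}^d$. The uniform norm on $\mathcal R$ is $\|\cdot\|$, and $\|f\|_X:=\max_X|f|$. The modulus of continuity $\omega(f,h)$ refers to the Euclidean distance. Further, $e(t):=e^{2\pi it}$, $\widehat F(\zeta):=\int F(z)e(-\zeta\cdot z)\,dz$, and $\langle z\rangle:=1+|z|$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $s$ and, where these occur, on $\alpha$ and $\Lambda$.

**Definition 2.1.** A *NN operator of width $n$* is a linear map on $C(\mathcal R)$ of the form

$$Lf(x)=\sum_{j=1}^nc_j(f)\,\sigma(w_j\cdot x+\theta_j),$$

with $w_j,\theta_j$ independent of $f$. It is a *sampling operator on $X$* if it depends only on $f|_X$. It is *positive* if $f\ge0$ implies $Lf\ge0$ on $\mathcal R$.

We study the Jackson inequality

$$\|Lf-f\|\le\Lambda\,\omega(f,1/N)\qquad\text{for all }f\in C(\mathcal R), \tag{1}$$

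and, for positive operators, the moments $m_\alpha(L):=\sup_{x\in\mathcal R}L(|\cdot-x|^\alpha)(x)$.

**Theorem 2.2 (positive operators).** *Let $0<\alpha\le2$. For all sufficiently large $N$, the least width of a positive NN operator with $L1=1$ and $m_\alpha(L)\le N^{-\alpha}$ is*

$$\asymp N^{\,d+(1+\alpha)/(s+1)}.$$

*This order is attained by a sampling operator on a uniform grid. In particular, for each fixed $\Lambda\ge2$, the least width of a positive NN operator satisfying (1) is $\asymp N^{d+2/(s+1)}$.*

**Theorem 2.3 (interpolation operators).** *The following hold for all sufficiently large $N$.*

(i) *For $1/N\le\delta\le1$ there is a sampling NN operator $L$ on $X_N$, of width $\lesssim N^d(N/\delta)^{1/(s+1)}$, such that $Lf=f$ on $X_N$, $\|L\|\le1+\delta$, and (1) holds with $\Lambda=\Lambda(d,s)$.*

(ii) *Fix $\Lambda\ge1$ and let $0\le\delta\le2\Lambda$. Every NN operator satisfying (1) and $\|L\|\le1+\delta$, interpolating or not, has width*

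$$n\gtrsim N^d\Big(\frac N{\delta+1/N}\Big)^{1/(s+1)}.$$

*Since (1) implies $\|L\|\le1+2\Lambda$, the inequality (1) alone forces $n\gtrsim N^{d+1/(s+1)}$.*

Both lower bounds follow from one estimate. For a bounded operator write $Lf(x)=\int f\,d\mu_x$, and define its *leakage* by

$$\operatorname{lk}(L):=\sup_{x\in\mathcal R}|\mu_x|\big(\{z:|z-x|\ge\rho\}\big),\qquad\rho:=1/20 .$$

**Theorem 2.4.** *There are $c_0,S_0>0$ with the following property. Let $S\ge S_0$, and let $L$ be a bounded NN operator of width $n\le S^{d+2}$. Suppose that $\|Lf-f\|\le c_0$ whenever $\|f\|\le1$ and $f$ is $S$-Lipschitz. Then*

$$\operatorname{lk}(L)\gtrsim S\,(1+nS^{-d})^{-(s+1)}.$$

### 2.1. Construction of the operators

We write $x=(x_1,x')$ and first prepare three tools.

*A band-limited model.* Take a Schwartz function $\psi\ge0$ with integral $1$, maximum at $0$, and $\operatorname{supp}\widehat\psi\subset(-1,1)$. With $\operatorname{sinc}t:=\sin(\pi t)/(\pi t)$, set

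$$\kappa_0:=\frac{\psi\operatorname{sinc}^2}{\psi(0)},\qquad\kappa:=\kappa_0+\Big(1-\sum_{i\in\mathbb Z}\kappa_0(\cdot-i)\Big)\psi .$$

The integer translates of $\psi$ sum to $1$, and so do those of $\operatorname{sinc}^2$. Hence $\kappa$ is a non-negative Schwartz function with spectrum in $[-2,2]$. Its integer translates sum to $1$, and $\kappa(0)=1$. Let $\operatorname{pr}$ be the nearest-point projection onto $\mathcal R$, and define

$$Uf(x):=\sum_{i\in\mathbb Z^d}f(\operatorname{pr}(i/N))\prod_{r=1}^d\kappa(Nx_r-i_r),\qquad x\in\mathbb R^d .$$

The operator $U$ is positive, depends only on $f|_{X_N}$, interpolates on $X_N$, and satisfies $U1=1$. The rapid decay of $\kappa$ and $\kappa'$ gives

$$m_\alpha(U)\lesssim N^{-\alpha},\qquad\|Uf-f\|\lesssim\omega(f,1/N),\qquad\sup_{\mathbb R^d}|\nabla Uf|\lesssim N\omega(f,1/N). \tag{2}$$

*Exponential splines.* We have $\widehat{\phi_s}=\operatorname{sinc}^{s+1}$. For $\mu>0$ and $|\lambda|\le\mu/2$, Poisson summation gives

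$$E_{\lambda,\mu}(t):=\frac{\sum_{i\in\mathbb Z}e(\lambda i/\mu)\,\phi_s(\mu t-i)}{\widehat{\phi_s}(\lambda/\mu)}=e(\lambda t)+\sum_{\ell\ne0}\varrho_\ell\,e((\lambda+\ell\mu)t), \tag{3}$$

where the $\varrho_\ell=\varrho_\ell(\lambda,\mu)$ are real and

$$|\varrho_\ell|=\Big|\frac\lambda{\lambda+\ell\mu}\Big|^{s+1}\le\Big(\frac{2|\lambda|}{|\ell|\mu}\Big)^{s+1}. \tag{4}$$

On $\mathcal R$, the function $E_{\lambda,\mu}(w\cdot x)$ is a combination of $O(1+\mu|w|)$ neurons, and these do not depend on $\lambda$.

*Positive trigonometric polynomials.* For an integer $R\ge1$ let $J_R(v):=\sin^2(\pi Rv)/(R^2\sin^2\pi v)$, and put

$$H_R(v):=\prod_{r=1}^{d-1}\Big(J_R(v_r)+J_R\big(v_r+\tfrac1{2R}\big)\Big),\qquad v\in\mathbb R^{d-1}.$$

This polynomial has degree less than $R$ in each variable, so $H_1$ is constant. Since $\sin^2+\cos^2=1$, we have $H_R(v)\asymp\prod_r(1+R\operatorname{dist}(v_r,\mathbb Z))^{-2}$. Consequently, for $R'\le R$ and $0<|\tau|\le1/4$,

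$$H_R\le C_1H_{R'},\qquad\int_{[-1,2]^{d-1}}H_R(v-\tau y')\,dy'\lesssim(R|\tau|)^{1-d}. \tag{5}$$

The next lemma is the source of positivity.

**Lemma 2.5.** *Let $N,m\ge1$ be integers. There are real networks $\Gamma_{\tau,y'}$, depending continuously on $|\tau|\le1/4$ and $y'\in\mathbb R^{d-1}$ and all using the same $O(N^dm)$ neurons, such that for $x\in\mathcal R$ and $\tau\ne0$*

$$\Gamma_{\tau,y'}(x)\ge\sum_{q\ne0}q^{-2}H_N(v_q),\qquad\int_{[-1,2]^{d-1}}\Gamma_{\tau,y'}(x)\,dy'\lesssim(N|\tau|)^{1-d},$$

*where $v_q:=(\tau+qm)x'-\tau y'$.*

**Proof.** Put $\gamma:=2/(2d-1)$ and $\beta:=\gamma(d-1)$, so that $\beta<1<\gamma d$. Let $D\ge4$ be an integer, chosen below. For an integer $q\ne0$, let $j=j(q)\ge0$ be the least integer with $|q|\le2^j$, and set

$$R_j:=\lceil N2^{-\gamma j}\rceil,\qquad\mu_j:=D2^jm,\qquad h_q(x):=H_{R_j}(v_q).$$

If $R_j=1$, then $h_q$ is constant and we put $\tilde h_q:=h_q$. Otherwise, expand $H_{R_j}$ in its Fourier series, and replace each factor $e((\tau+qm)k\cdot x')$ by $E_{\tau+qm,\mu_j}(k\cdot x')$. This defines a network $\tilde h_q$. Its neurons depend only on $j$, so the total number of neurons is

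$$\lesssim1+\sum_{j:\,R_j>1}R_j^{d-1}\cdot\mu_jR_j\lesssim DN^dm\sum_{j\ge0}2^{j(1-\gamma d)}\lesssim DN^dm .$$

If $R_j>1$, then (3) gives

$$\tilde h_q=h_q+\sum_{\ell\ne0}\varrho_\ell\,H_{R_j}(v_{q+\ell D2^j}).$$

In particular $\tilde h_q$ is real. The index $q'=q+\ell D2^j$ satisfies $|q|<|q'|\le3D|\ell||q|$, so $R_{j(q')}\le R_j$. By (4) and (5), in all cases

$$|\tilde h_q-h_q|\le\sum_{\ell\ne0}\frac{16C_1}{(D\ell)^2}\,h_{q+\ell D2^j}=:\sum_{q'\ne0}\mathcal T_{q'q}\,h_{q'}. \tag{6}$$

The matrix $\mathcal T$ is non-negative and independent of $\tau$ and $y'$. On sequences with norm $\sum_q|q|^\beta|c_q|$, its norm is at most

$$16C_1\sum_{\ell\ne0}(D\ell)^{-2}(3D|\ell|)^\beta .$$

Since $\beta<1$, we can fix $D$ so that this is at most $1/2$. The sequence $c^0_q:=q^{-2}$ has finite norm. Hence $c:=\sum_{i\ge0}\mathcal T^ic^0$ is non-negative, has norm $O(1)$, and satisfies $c-\mathcal Tc=c^0$. From (6),

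$$\sum_qq^{-2}h_q\le\sum_qc_q\tilde h_q\le2\sum_qc_qh_q .$$

All these series converge uniformly. Set $\Gamma_{\tau,y'}:=C_1\sum_qc_q\tilde h_q$. The lower estimate follows from $H_N\le C_1H_{R_j}$. The integral estimate follows from (5), because $R_{j(q)}^{1-d}\lesssim N^{1-d}|q|^\beta$. $\square$

**Proposition 2.6.** *Let $N\ge2$ and $m\ge1$ be integers, and put $\Delta:=Nm^{-(s+1)}+N^{-2}$. There are sampling NN operators $A,B$ on $X_N$, of width $O(N^dm)$, such that on $\mathcal R$:*

(a) $|Af-Uf|\lesssim\Delta\|f\|_{X_N}$;

(b) $|Af-Uf|\lesssim\Delta\,(\omega(f,1/N)+\|f\|_{X_N}/N)$;

(c) $|Af-Uf|\le Bf\lesssim\Delta\|f\|_{X_N}$ *whenever $f\ge0$.*

**Proof.** Call a quantity *negligible* if it is $O(N^{-d-3}\|f\|_{X_N})$, uniformly in $x\in\mathcal R$. Choose $\widehat\Theta\in C_c^\infty((-3,3)^d)$ equal to $1$ on $[-2,2]^d$. Choose $V\in C_c^\infty((-1,2)^d)$ with $0\le V\le1$ and $V=1$ on $[-1/2,3/2]^d$, and put $F:=V\cdot Uf$. Convolution with $N^d\Theta(N\cdot)$ reproduces $Uf$. Therefore, up to a negligible term,

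$$Uf(x)=N^d\int\Theta(N(x-y))F(y)\,dy. \tag{7}$$

Split $\Theta=\Theta_1+\dots+\Theta_d$ by a partition of unity in frequency which is smooth off the origin and invariant under $\xi\mapsto c\xi$, $c\ne0$. We arrange that $\widehat\Theta_r$ is supported where $\max_i|\xi_i|\le2|\xi_r|$. We treat $\Theta_1$; the other terms are handled by permuting coordinates.

Put $P:=12N$ and substitute $\xi=12\tau(1,p)$. This gives

$$\Theta_1(Nz)=\iint|\tau|^{d-1}a(\tau,p)\,e(\tau P(z_1+p\cdot z'))\,dp\,d\tau ,$$

where $a$ is a fixed smooth function supported in $[-1/4,1/4]\times[-2,2]^{d-1}$. By Poisson summation,

$$a_\tau(v):=P^{1-d}\sum_{k\in\mathbb Z^{d-1}}a(\tau,k/P)e(k\cdot v)=\sum_{\ell\in\mathbb Z^{d-1}}\int a(\tau,p)\,e(Pp\cdot(v-\ell))\,dp .$$

It follows that $|a_\tau|\lesssim H_N$. If $z\in[-2,2]^d$, then $v=\tau z'$ lies in $[-1/2,1/2]^{d-1}$, and the terms with $\ell\ne0$ sum to less than any fixed power of $1/N$. So, with a negligible error in (7), we may replace $\Theta_1(N(x-y))$ by

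$$\int|\tau|^{d-1}P^{1-d}\sum_ka(\tau,k/P)\,e(\tau w_k\cdot x)\,e(-\tau w_k\cdot y)\,d\tau,\qquad w_k:=(P,k).$$

Now replace $e(\tau w_k\cdot x)$ by $E_{\tau,m}(w_k\cdot x)$. There are $O(N^{d-1})$ vectors $w_k$, each requiring $O(Nm)$ neurons. Define $Af$ as the real part of the sum of the $d$ networks so obtained from (7).

By (3), the last replacement changes the first of the $d$ terms by

$$N^d\sum_{q\ne0}\int|\tau|^{d-1}\varrho_q(\tau,m)\,e((\tau+qm)Px_1)\int F(y)\,e(-\tau Py_1)\,a_\tau(v_q)\,dy\,d\tau, \tag{8}$$

with $v_q$ as in Lemma 2.5. By (4), $|\varrho_q(\tau,m)|\lesssim|\tau|\,q^{-2}m^{-(s+1)}$. Hence (5) bounds (8) by $CNm^{-(s+1)}\sup|F|$, which proves (a).

Since $v_q$ does not depend on $y_1$, we can also integrate by parts in $y_1$. This replaces $\sup|F|$ by $\sup|\partial_1F|/(2\pi|\tau|P)$, and (b) follows from (2).

Finally, let $f\ge0$, so that $F\ge0$. By Lemma 2.5, the modulus of (8) is at most

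$$CN^dm^{-(s+1)}\int_{-1/4}^{1/4}|\tau|^{d-1}\int F(y)\,\Gamma_{\tau,y'}(x)\,dy\,d\tau .$$

This expression defines a sampling NN operator of width $O(N^dm)$, and by the same lemma it is $\lesssim Nm^{-(s+1)}\|f\|_{X_N}$. Let $B$ be the sum of the $d$ operators of this kind and of the constant $C'N^{-d-3}\sum_{y\in X_N}f(y)$. For large $C'$ this constant dominates the negligible terms, and (c) follows. $\square$

### 2.2. The lower bound for the leakage

In this subsection points are written $(t,u)\in\mathbb R\times\mathbb R^{d-1}$. The hyperplane $\{t=b+p\cdot u\}$ has the *label* $z=(p,b)$, and the variable dual to $z$ is $\zeta=(\eta,\xi)$. For $\varphi\in C_c^\infty(\mathbb R^d)$ put

$$\mathbf R\varphi(p,b):=\int\varphi(b+p\cdot u,u)\,du .$$

Let $g$ be a network. For each $u$ we have $\partial_t^{s+1}g(\cdot,u)=\sum_ja_j\delta_{b_j+p_j\cdot u}$, with at most $s+2$ terms for each neuron and with $a_j$ independent of $u$. We call $z_j=(p_j,b_j)$ the *atoms* of $g$ and set $\nu:=\sum_ja_j\delta_{z_j}$. Then

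$$\nu(\mathbf R\varphi)=(-1)^{s+1}\int g\,\partial_t^{s+1}\varphi . \tag{9}$$

Until the end of Proposition 2.10 we assume that $S$ is large and that:

**(H)** $|g|\le1$ on $\Omega:=\{|t|\le2S,\ |u|\le8\}$, there are at most $n_1:=S^{d+5}$ atoms, and $|p_j|\le n_1$ for all $j$.

Let $\Omega':=\{|t|\le S,\ |u|\le7\}$, $K:=2s+3d+2$, and $Q_k:=k+(-1,1)^d$ for $k\in\mathbb Z^d$. If $Q_k$ contains the label of some hyperplane meeting $\Omega'$, define

$$[\nu]_k:=\sup\{|\nu(F)|:F\in C_c^\infty(Q_k),\ \|F\|_{C^K}\le1\}.$$

Otherwise put $[\nu]_k:=0$.

Suppose that a smooth $F$ vanishes at the labels of all hyperplanes missing $\Omega'$, and that its derivatives of order at most $K$ are bounded by $\langle z-k\rangle^{-J}$. A partition of unity then gives

$$|\nu(F)|\le C_J\sum_{k'}\langle k'-k\rangle^{-J}[\nu]_{k'}. \tag{10}$$

**Lemma 2.7.** *Given at most $M$ real numbers, $M\ge1$ an integer, there is a smooth $1$-periodic $G\ge0$ with mean $1$ which vanishes at all of them and satisfies $\sup|G^{(i)}|\le C_iM^i$ for every $i\ge0$.*

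**Proof.** Divide $\mathbb R/\mathbb Z$ into $2M$ equal open arcs. At least $M$ of them contain none of the points. Place a rescaled copy of a fixed bump on $M$ such arcs. $\square$

We first prove a rough bound. It removes the need for any assumption on the coefficients $a_j$.

**Lemma 2.8.** *There is $a=a(d,s)$ such that $[\nu]_k\lesssim S^a$ for all $k$.*

**Proof.** Suppose that a hyperplane with label in $Q_k$ passes through $(t_0,u_0)\in\Omega'$. Put $b_j':=b_j+p_j\cdot u_0$. The atoms in $Q_k$ satisfy $|b_j'-t_0|<C_0$ for a constant $C_0$.

Each of the two intervals $t_0\pm[C_0,C_0+1]$ contains an open interval of length $1/(2n_1)$ free of the $b_j'$. Let $\mathcal J$ be the set of $j$ for which $b_j'$ lies between these two gaps. Choose a smooth $\chi(t)$, equal to $1$ between the middle halves of the gaps and to $0$ beyond them, with $|\chi^{(i)}|\lesssim n_1^i$ for $i\le s+1$.

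For $|v|\le r:=1/(8n_1^2)$, the number $\chi(b_j'+p_j\cdot v)$ is $1$ if $j\in\mathcal J$ and $0$ otherwise. Thus $E(\eta,\xi):=\sum_{j\in\mathcal J}a_je(\eta\cdot p_j+\xi b_j')$ satisfies

$$E(\xi v,\xi)=\pm\int g(t,u_0+v)\,\partial_t^{s+1}\big(\chi(t)e(\xi t)\big)\,dt .$$

By (H), it follows that $|E(\eta,\xi)|\lesssim(n_1+|\xi|)^{s+1}$ in the cone $|\eta|\le r|\xi|$.

Now let $\zeta=(\eta,\xi)$ be arbitrary. Put $T:=4\langle\zeta\rangle/r$, and take $G$ from Lemma 2.7 vanishing at all $Tb_j'$. Expanding $G$ in its Fourier series, we get

$$E(\eta,\xi)=-\sum_{\ell\ne0}\widehat G(\ell)\,E(\eta,\xi+\ell T).$$

All points on the right lie in the cone, and $|\widehat G(\ell)|\lesssim(n_1/|\ell|)^{s+3}$. Hence $|E(\zeta)|\lesssim n_1^{s+3}T^{s+1}\lesssim S^a\langle\zeta\rangle^{s+1}$.

For $F$ as in the definition of $[\nu]_k$, put $F_1(p,b):=F(p,b-p\cdot u_0)$. Then $\nu(F)=\int\widehat{F_1}E$ and $|\widehat{F_1}(\zeta)|\lesssim\langle\zeta\rangle^{-K}$, which proves the lemma. $\square$

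The precise bound involves only the nearby atoms, and only the values of $g$ with $|u|\le3$.

**Lemma 2.9.** *There is $C_2$ such that, for every integer $J>d$, every $\lambda\ge8$, and every $k$ with $C_2\langle k\rangle\le S$,*

$$[\nu]_k\le C_J(\lambda M_k)^{s+1}I_k+\frac{C_J}\lambda\sum_{k'}\langle k'-k\rangle^{-J}[\nu]_{k'} .$$

*Here $M_k-1$ is the number of atoms in $k+(-2,2)^d$, and $I_k$ is the integral of $|g|$ over $\{|t|\le C_2\langle k\rangle,\ |u|\le3\}$.*

**Proof.** Constants may depend on $J$. Translating labels by $k=(p_0,b_0)$ corresponds to the shear $t\mapsto t+b_0+p_0\cdot u$, which preserves (9). So we write the argument for $k=0$. The test functions below are supported in a fixed cylinder $\{|t|\le C,\ |u|\le3\}$. For suitable $C_2$ its sheared image lies in the domain of $I_k$, and hence in $\Omega'$.

*Step 1: passage to high frequencies.* Fix $\chi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $Q_0$. Each $F$ in the definition of $[\nu]_0$ has an expansion

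$$F=\sum_{\gamma\in\frac14\mathbb Z^d}c_\gamma F_\gamma,\qquad F_\gamma(z):=\chi(z)e(\gamma\cdot z),\qquad|c_\gamma|\lesssim\langle\gamma\rangle^{-K}.$$

Fix $\gamma$ and $|u_0|\le1$, and put $T:=\lambda\langle\gamma\rangle$. Take $G$ from Lemma 2.7, with $M=M_0$, vanishing at $T(b_j+p_j\cdot u_0)$ for all atoms in $(-2,2)^d$. Write $G=1+G^++G^-$, separating positive and negative frequencies, and set

$$F^\pm(p,b):=F_\gamma(p,b)\,G^\pm(T(b+p\cdot u_0)).$$

Then

$$\nu(F_\gamma)=-\nu(F^+)-\nu(F^-). \tag{11}$$

*Step 2: backprojection.* Fix $W\in C_c^\infty(\{|u|<3\})$ equal to $1$ for $|u|\le2$. For $\Phi\in C_c^\infty(\mathbb R^d)$ define

$$\mathbf B_\pm\Phi(t,u):=W(u)\Big(\frac{\pm\partial_t}{2\pi i}\Big)^{d-1}\int\Phi(p,t-p\cdot u)\,dp .$$

The inner integral equals $\int\widehat\Phi(\xi u,\xi)e(\xi t)\,d\xi$. Substituting $\eta=\xi u$ shows that $\mathbf{RB}_\pm$ is the Fourier multiplier with symbol $W(\eta/\xi)(\pm\operatorname{sgn}\xi)^{d-1}$. This symbol is homogeneous of degree $0$ and smooth off the origin.

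Choose a smooth $\vartheta$, supported in the unit ball, such that $1-\widehat\vartheta$ vanishes to order $J+1$ at $0$. Put

$$\varphi^\pm:=\mathbf B_\pm(F^\pm-\vartheta*F^\pm).$$

The Fourier transform of $F^\pm-\mathbf R\varphi^\pm$ is

$$(1-\Xi_\pm(\zeta))\sum_{\pm\ell>0}\widehat G(\ell)\,\widehat\chi\big(\zeta-\gamma-\ell T(u_0,1)\big), \tag{12}$$

where $\Xi_\pm:=(1-\widehat\vartheta)\,W(\eta/\xi)(\pm\operatorname{sgn}\xi)^{d-1}$ has bounded continuous derivatives up to order $J$.

Consider the ball with centre $\ell T(u_0,1)$ and radius $|\ell|T/4$. Inside it, $1-\Xi_\pm=\widehat\vartheta$ and $|\zeta|\asymp|\ell|T$. Outside it, the argument of $\widehat\chi$ has size $\gtrsim|\ell|T+|\zeta|$, because $|\gamma|\le T/8$. Also $|\widehat G(\ell)|\le1$. Hence the derivatives up to order $J$ of the $\ell$-th term of (12) are $\lesssim|\ell T|^{-2}\langle\zeta\rangle^{-K-d-1}$.

By Fourier inversion, the derivatives of $F^\pm-\mathbf R\varphi^\pm$ up to order $K$ are $\lesssim\lambda^{-1}\langle z\rangle^{-J}$. This function vanishes at the labels of hyperplanes missing the cylinder. So (9) and (10) give

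$$|\nu(F^\pm)|\le\int|g|\,|\partial_t^{s+1}\varphi^\pm|+\frac C\lambda\sum_{k'}\langle k'\rangle^{-J}[\nu]_{k'} . \tag{13}$$

*Step 3: the size of the test function.* The $L^2$ norm of $G^\pm$ over a period is $O(1)$. Thus $\|F^\pm\|_{L^1}\lesssim1$, and $\vartheta*F^\pm$ contributes $O(1)$ to $\partial_t^{s+1}\varphi^\pm$.

Decompose $G^\pm=\sum_{i\ge0}G_i$ by smooth dyadic multipliers, so that $G_i$ has frequencies $|\ell|\asymp2^i$. Let $G_i^{(j)}$ denote the derivatives of $G_i$ for $j\ge0$, and its primitives of mean zero for $j<0$. The bounds for $G$ and $G^{(s+2)}$ in Lemma 2.7 give

$$\sup|G_i^{(j)}|\le C_j2^{ij}\epsilon_i,\qquad\epsilon_i:=\min\{1,(M_0/2^i)^{s+2}\}.$$

When $2^iT|u-u_0|\ge1$, integrate by parts $d$ times in $p$, in the direction of $u-u_0$. Otherwise estimate directly. In both cases, for $|u|\le3$,

$$\Big|\partial_t^{s+d}\!\int F_\gamma(p,t-p\cdot u)\,G_i\big(T(t-p\cdot(u-u_0))\big)\,dp\Big|\lesssim\frac{\langle\gamma\rangle^{s+2d}\,\epsilon_i\,(2^iT)^{s+d}}{\langle2^iT(u-u_0)\rangle^{d}} .$$

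The integral of the right side over $u_0\in\mathbb R^{d-1}$ is $\lesssim\langle\gamma\rangle^{s+2d}\epsilon_i(2^iT)^{s+1}$. Moreover $\sum_i\epsilon_i2^{i(s+1)}\lesssim M_0^{s+1}$.

Insert the pointwise bounds in (11) and (13), and average the resulting inequality over $|u_0|\le1$. We obtain

$$|\nu(F_\gamma)|\lesssim\langle\gamma\rangle^{2s+2d+1}(\lambda M_0)^{s+1}I_0+\lambda^{-1}\sum_{k'}\langle k'\rangle^{-J}[\nu]_{k'} .$$

Multiply by $|c_\gamma|$ and sum over $\gamma$. The sum converges by the choice of $K$. $\square$

Now fix an integer $J'\ge\max\{a+1,\,(d+1)(s+1)+3\}$, and put $J:=J'+d+1$. Fix a real, smooth, nonzero $\psi_0$ supported in $\{|t|\le1,\ 4\le|u|\le6\}$, and let

$$h:=\partial_t^{J+s+1}\psi_0 .$$

We scale $\psi_0$ so that $|h|\le1/2$ and $|\nabla h|\le\rho$. The function $h$ is nonzero and depends only on $d$ and $s$.

**Proposition 2.10.** *Under (H),*

$$\Big|\int gh\Big|\lesssim M^{s+1}I+\frac1S,$$

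*where*

$$M:=1+\sum_j\langle z_j\rangle^{-d-1},\qquad I:=\int_{|t|\le S}\int_{|u|\le3}\frac{|g(t,u)|}{\langle t\rangle^3}\,du\,dt .$$

**Proof.** Let $Y:=\max_k\langle k\rangle^{-J'}[\nu]_k$, which is finite. Since $\langle k'\rangle\le\langle k\rangle\langle k'-k\rangle$,

$$\sum_{k'}\langle k'-k\rangle^{-J}[\nu]_{k'}\lesssim\langle k\rangle^{J'}Y .$$

If $C_2\langle k\rangle\le S$, then $M_k\lesssim M\langle k\rangle^{d+1}$ and $I_k\lesssim I\langle k\rangle^3$. Lemma 2.9, with $\lambda$ a sufficiently large constant, gives

$$\langle k\rangle^{-J'}[\nu]_k\le CM^{s+1}I+Y/2 .$$

For all other $k$, Lemma 2.8 gives $\langle k\rangle^{-J'}[\nu]_k\lesssim1/S$. Therefore $Y\lesssim M^{s+1}I+1/S$.

Let $F:=\mathbf R(\partial_t^J\psi_0)$. It is supported where $|b|\le1+6|p|$, and it vanishes at the labels of hyperplanes missing $\Omega'$. Each derivative of $F$ has the form $\mathbf R(\partial_t^J\Psi)$ with a fixed $\Psi\in C_c^\infty$. The identity $p_r\mathbf R(\partial_t\Psi)=-\mathbf R(\partial_{u_r}\Psi)$, applied $J$ times, shows that this derivative is $O(\langle z\rangle^{-J})$. By (9) and (10), $|\int gh|=|\nu(F)|\lesssim Y$. $\square$

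**Proof of Theorem 2.4.** Put $c_0:=\min\{1/2,\ \|h\|_{L^2}^2/(2\|h\|_{L^1})\}$. Choose $y$ uniformly in the ball of radius $\rho$ about the centre of $\mathcal R$. Independently, choose a Haar-distributed orthogonal matrix $O$. The map

$$x(t,u):=y+\rho\,O(t/S,u)$$

sends $\Omega$ into $\mathcal R$. Define $f$ by $f(x(t,u))=h(t,u)$, and put $g(t,u):=Lf(x(t,u))$.

The function $f$ is $S$-Lipschitz and $\|f\|\le1/2$. So $|g-h|\le c_0$ on $\Omega$, and hence

$$|g|\le1\ \text{ on }\Omega,\qquad\int gh\ge\tfrac12\|h\|_{L^2}^2 . \tag{14}$$

*The atoms.* They come from $O(n)$ fixed hyperplanes $\{w\cdot x=\beta\}$ with $|w|=1$. Write $O^Tw=(w_1,w')$, where $w_1\ne0$ almost surely. The label of the hyperplane is

$$p=-\frac{Sw'}{w_1},\qquad b=\frac{S(\beta-w\cdot y)}{\rho w_1}.$$

If $|z|\le R$, then $|w'|\le R/S$ and $|\beta-w\cdot y|\le R/S$. This has probability $\lesssim(R/S)^d$. Summing over dyadic $R$ gives $\mathbb EM\lesssim1+nS^{-d}$.

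Also, $|p|>S^{d+5}$ has probability $\lesssim S^{-d-4}$. So (H) fails with probability $O(1/S)$.

*The integral $I$.* Fix $|t|\le S$ and $|u|\le3$. Put $x=x(t,u)$, and let $\theta$ be the first column of $O$. The support of $f$ lies in

$$D(x,\theta):=\{z:\ |z-x|\ge\rho,\ \ |\theta\cdot(z-x)|\le\rho\langle t\rangle/S\}.$$

Given $O$, the point $x$ has a bounded density on $\mathcal R$. For fixed $x$ and $z$, the probability over $\theta$ that $z\in D(x,\theta)$ is $\lesssim\langle t\rangle/S$. By Fubini's theorem,

$$\mathbb E|g(t,u)|\lesssim\int_{\mathcal R}\mathbb E_\theta\,|\mu_x|(D(x,\theta))\,dx\lesssim\frac{\langle t\rangle}S\operatorname{lk}(L).$$

Thus $\mathbb EI\lesssim\operatorname{lk}(L)/S$.

By Markov's inequality there is a pair $(y,O)$ for which (H) holds, $M\lesssim1+nS^{-d}$, and $I\lesssim\operatorname{lk}(L)/S$. Proposition 2.10 and (14) give

$$1\lesssim(1+nS^{-d})^{s+1}\,\frac{\operatorname{lk}(L)}S+\frac1S .$$

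For $S\ge S_0$ the last term can be absorbed. $\square$

### 2.3. Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** *Upper bound.* Apply Proposition 2.6 with $m=\lceil N^{(1+\alpha)/(s+1)}\rceil$, so that $\Delta\lesssim N^{-\alpha}$. Let $L_0:=A+B$. By (c), the operator $L_0-U$ is positive, and $1\le L_01\le1+\epsilon$ with $\epsilon\lesssim N^{-\alpha}$. Define

$$Lf:=\frac{L_0f+(1+\epsilon-L_01)\,f(0)}{1+\epsilon}.$$

The denominator is a constant, so $L$ is a sampling NN operator of width $O(N^dm)$. It is positive and $L1=1$.

The operator $(1+\epsilon)L-U$ is positive and maps $1$ to $\epsilon$. Hence

$$m_\alpha(L)\le m_\alpha(U)+d^{\alpha/2}\epsilon\lesssim N^{-\alpha}.$$

Replacing $N$ by a constant multiple removes the implied constant.

*Lower bound.* Let $L$ be positive, with $L1=1$ and $m_\alpha(L)\le N^{-\alpha}$. The $\mu_x$ are probability measures, and $\operatorname{lk}(L)\le(\rho N)^{-\alpha}$ by Markov's inequality. If $\|f\|\le1$ and $f$ is $S$-Lipschitz, then

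$$\|Lf-f\|\le\sup_x\int\min\{2,S|z-x|\}\,d\mu_x(z)\le2(S/N)^{\min\{\alpha,1\}}.$$

Take $S=cN$, with $c$ so small that this is at most $c_0$. If $n>S^{d+2}$, the claimed bound already holds. Otherwise Theorem 2.4 gives $(1+nS^{-d})^{s+1}\gtrsim N^{1+\alpha}$, which is the claim for large $N$.

For the last assertion, note that (1) implies $L1=1$ and $m_1(L)\le\Lambda/N$. Conversely, $L1=1$ and $m_1(L)\le1/N$ imply (1) with $\Lambda=2$, because $\omega(f,r)\le(1+Nr)\,\omega(f,1/N)$. $\square$

**Proof of Theorem 2.3.** (i) Apply Proposition 2.6 with $m=\lceil C(N/\delta)^{1/(s+1)}\rceil$, and put $L_1f:=f(0)+A(f-f(0))$. Recall that $\|f-f(0)\|\lesssim N\omega(f,1/N)$. For large $C$ and $N$, the estimates (a), (b) and (2) give

$$\|L_1f-Uf\|\le\frac\delta4\|f\|_{X_N},\qquad\|L_1f-f\|\lesssim\omega(f,1/N). \tag{15}$$

Let $\Pi$ be the matrix taking $f|_{X_N}$ to $(L_1f)|_{X_N}$. Since $U$ interpolates, $\Pi$ is within $\delta/4$ of the identity in the maximum norm. Thus $L:=L_1\Pi^{-1}$ interpolates on $X_N$, uses the same neurons, and satisfies

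$$\|L\|\le\frac{1+\delta/4}{1-\delta/4}\le1+\delta .$$

Finally $Lf-L_1f=L(f-L_1f)$, so $\|Lf-f\|\le3\|L_1f-f\|$. This gives (1).

(ii) By (1), each $\mu_x$ has total mass $1$, so its negative part has mass at most $\delta/2$. Applying (1) to $|\cdot-x|$ gives

$$\int|z-x|\,d|\mu_x|(z)\le\frac\Lambda N+\sqrt d\,\delta .$$

Hence $\operatorname{lk}(L)\lesssim\delta+1/N$. Take $S=c_0N/\Lambda$. Either $n>S^{d+2}$, or Theorem 2.4 gives $(1+nS^{-d})^{s+1}\gtrsim N/(\delta+1/N)$. Each alternative implies the claim for large $N$. $\square$

### 2.4. Irregular sampling schemes

**Corollary 2.11.** *Fix $\varkappa>0$, and let $h>0$ be small. Suppose that every point of $\mathcal R$ is within $h$ of the set $X\subset\mathcal R$, and that distinct points of $X$ are at least $\varkappa h$ apart. Then there is a sampling NN operator on $X$, of width $O(h^{-d-1/(s+1)})$, with*

$$Lf=f\ \text{ on }X,\qquad\|L\|\le2,\qquad\|Lf-f\|\lesssim\omega(f,h).$$

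*This order of width is optimal. The constants also depend on $\varkappa$.*

**Proof.** For $y\in X$ let

$$\psi_y(x):=(2h-|x-y|)_+\min\{h,\operatorname{dist}(x,X\setminus\{y\})\}.$$

These functions are $O(h)$-Lipschitz, their supports have bounded overlap, and their sum is $\gtrsim h^2$ on $\mathcal R$. So $Zf:=\sum_yf(y)\psi_y/\sum_y\psi_y$ is a positive interpolation operator. It satisfies $\|Zf-f\|\le\omega(f,2h)$, and the Lipschitz constant of $Zf$ is $\lesssim h^{-1}\min\{\omega(f,h),\|f\|_X\}$.

Apply to $Zf$ the operator of Theorem 2.3(i), with $\delta=1$ and $N=\lceil C/h\rceil$, and call the result $L_1f$. For large $C$ we get (15) with $Z,X,h$ in place of $U,X_N,1/N$. The correction by $\Pi^{-1}$ completes the construction. Optimality follows from Theorem 2.3(ii). $\square$

## 3. Examples

We first express the results as rates on Hölder classes. Let $\operatorname{Lip}\alpha$ be the set of $f$ with $|f(x)-f(y)|\le|x-y|^\alpha$ on $\mathcal R$.

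**Corollary 3.1.** *Let $0<\alpha\le1$. The smallest worst-case uniform error on $\operatorname{Lip}\alpha$ of a NN operator of width $n$ has order*

$$n^{-\alpha/(d+\frac1{s+1})}.$$

*Among positive NN operators it has order*

$$n^{-\alpha/(d+\frac{1+\alpha}{s+1})}.$$

**Proof.** A finite worst-case error forces $L1=1$. For positive $L$ the error then equals $m_\alpha(L)$, and Theorem 2.2 applies.

For general operators, the upper bound is Theorem 2.3(i). Conversely, suppose that the error of $L$ is at most $N^{-\alpha}$, and let $\|f\|\le1$. By (2), the Hölder constant of $Uf$ is $\lesssim N^\alpha$, and it is $\lesssim S^\alpha$ if $f$ is $S$-Lipschitz. Hence $\|LU\|\lesssim1$, and $LU$ satisfies the approximation hypothesis of Theorem 2.4 with $S=cN$. As before, $n\gtrsim N^{d+1/(s+1)}$. $\square$

**Example 3.2.** For $s=1$, the function $\sigma_1$ is the ramp function and $t_+$ is the ReLU. The numbers of neurons for a uniform error $1/N$ on $\operatorname{Lip}1$ compare as follows.

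| Method | Number of neurons |
|---|---|
| All parameters adapted to $f$ (Yang and Zhou, 2024) | $O(N^d)$ |
| Linear operator | $\asymp N^{d+1/2}$ |
| Positive linear operator | $\asymp N^{d+1}$ |

So a positive ramp operator in dimension $d$ needs as many neurons as a tensor-product operator needs terms in dimension $d+1$.

**Example 3.3.** Quantitative Korovkin theory is governed by the second moment $m_2(L)$. Tensor-product operators with $n$ terms achieve $m_2=O(n^{-2/d})$. By Theorem 2.2, the best order for positive NN operators of width $n$ with $L1=1$ is $n^{-2/(d+3/(s+1))}$. In the plane this is $n^{-4/7}$ for $\sigma_1$ and $n^{-2/3}$ for $\sigma_2$, compared with $n^{-1}$.

## 4. Discussion of the results and conclusions

Positivity and stable interpolation can each be transferred from the operators (II) to networks of the form (I), with the same error bound. The cost is a factor $N^{2/(s+1)}$ or $N^{1/(s+1)}$, respectively, over the $N^d$ product units. Raising the order of the B-spline therefore improves the exponent, and the exponent tends to $d$ as $s\to\infty$.

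Theorem 2.4 explains both factors. With $mN^d$ neurons, distant data must influence the output with total weight $\gtrsim Nm^{-(s+1)}$. A bounded operator can tolerate a weight of order $1$, because its contributions may cancel. A positive operator has no cancellation, and (1) then forces this weight down to order $1/N$.

One question is not settled here. The operators of Costarelli (2015) are positive and interpolating at the same time. At width $O(N^{d+2/(s+1)})$ our constructions give either an interpolation operator with Lebesgue constant at most $1+1/N$, or a positive operator with error $O(\|f\|/N)$ at its nodes. Theorem 2.2 is a lower bound for operators having both properties exactly, but we do not know whether it is attained. We have also not tracked the dependence of the constants on $d$ and $s$.
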